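# Synchronization Error and Repetitions in the Bit Stream of a First-Order Coder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Lurie systems coupled by a one-bit first-order coder and static output feedback are known to synchronize with error $O(1/R)$, where $R$ is the transmission rate. We ask what this error consists of, and whether it can be read from the transmitted bits. The linear part is assumed hyper-minimum phase, and the nonlinearity Lipschitz and piecewise analytic with nondegenerate break points. The master motion is bounded with a nonconvergent output, the coder step is proportional to $1/R$ and free of overload, and the gain $K$ is large but at most $R$. It is shown that the slave follows the master delayed by half a sampling period. Up to constant factors, the residual error lies between $KI/R^2$ and $KI/R^2+KR^{-4/3}$, where $I$ is the largest number of consecutive repetitions of a word that recur within $R/K$ bits. It has exactly the order $KI/R^2$ when the limit set of the master contains a resonant inflection point of the output. If the output has contact of order at most $r\ge3$ with its tangents on the limit set, the residual is $O(KR^{-1-1/r})$, and this exponent is sharp. For fixed $K$ the total error is then asymptotic to the maximal speed of the master divided by $2R$. The results are applied to the Chua system.

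## I. Introduction

Control and estimation over channels of finite capacity are well understood when the coder may be elaborate [4]. A coder that has the state and a model of the system can achieve arbitrarily small estimation error at rates above an entropy-like threshold [5–7]. Exact synchronization is also possible when the coder has access to the output of the slave [3].

Fradkov, Andrievsky and Evans [1, 2] studied a much simpler link. Their first-order binary coder, a delta modulator, sees one scalar output of the master and uses no model. In [1] they bounded the limit synchronization error by a gain-dependent multiple of $1/R$, treating the transmission error as an arbitrary bounded disturbance. Their simulations show two effects that this bound does not explain: the slave filters out much of the transmission error, and over a range of gains the synchronization error hardly depends on the gain. We know of no sharper analysis of this scheme.

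In this paper we ask which feature of the bit stream survives the filtering. The answer is periodicity. Under assumptions A1–A3 below, the error is a lag of half a sample plus a residual, and Theorem 1 estimates the residual from both sides by the number of times a word is repeated in a row. The two estimates have the same order whenever a resonance occurs. Theorem 2 converts this into rates in $R$ and $K$. For outputs with finite order of contact it yields the exact constant in the $1/R$ law, and a modified coder with error $o(1/R)$.

Several ingredients have earlier sources. The half-sample delay of a zero-order hold is familiar from digital control. The sawtooth formula for the quantization error is standard for sigma-delta modulators [8]. Güntürk [9] used exponential sums to obtain the pointwise error $O(R^{-4/3+\epsilon})$ for such modulators. His bound concerns band-limited signals and specially chosen kernels, and in our terms it excludes the inflection points, which turn out to be decisive here.

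Sawtooth sums also count lattice points under a curve. There the bound $R^{2/3}$ goes back to Voronoi [10], whose Farey dissection we use. The exponent $1-1/r$ for flat points of order $r$, and its improvement for almost all slopes, are due to Randol [11] and Colin de Verdière [12]; see also [13, 14]. Those results treat a fixed curve with finitely many flat points, while a limit set may produce a continuum of them. For straight lines, repetitions in the digital code are governed by continued fractions [15]. What we add is a two-sided comparison of the error with repetitions for curved signals. It holds for each individual bit stream, needs no Diophantine condition, and passes through the nonlinear slave uniformly in the gain.

## II. Description of the synchronization scheme

As in [1], the master and the slave are

$$\dot x=Ax+B\varphi(y),\qquad y=Cx, \tag{1}$$

$$\dot z=Az+B\varphi(Cz)+Bu,\qquad u=-K(Cz-\bar y), \tag{2}$$

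where $x,z\in\mathbb R^n$, the signals $y,u$ are scalar, and $\bar y$ is the output of the decoder. One bit is sent every $T=1/R$ seconds, and the coder step is $M=\sigma T$ with $\sigma$ fixed. We fix a master trajectory and make three assumptions.

**A1.** The linear part is hyper-minimum phase: $\det(\lambda\,\mathrm{Id}-A)\,C(\lambda\,\mathrm{Id}-A)^{-1}B$ is a Hurwitz polynomial of degree $n-1$ with positive coefficients.

**A2.** The function $\varphi$ is globally Lipschitz. Finitely many *break points*, possibly none, divide $\mathbb R$ into closed intervals, on each of which $\varphi$ agrees with a function real analytic near that interval. No solution of (1) has an output that is affine on a closed time interval of positive length and equals a break point somewhere in it.

**A3.** The trajectory $x(t)$, $t\ge0$, is bounded, $y(t)$ has no limit as $t\to\infty$, and $\sigma>L:=\limsup_{t\to\infty}|\dot y(t)|$.

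Let $\Omega$ be the $\omega$-limit set of the trajectory, and let $v_{\max}=\max_\Omega\|Ax+B\varphi(Cx)\|$. Instants at which $y$ equals a break point are called *switching instants*. The limit synchronization error and the *residual error* are

$$Q=\limsup_{t\to\infty}\|z(t)-x(t)\|,\qquad E=\limsup_{t\to\infty}\|z(t)-x(t-T/2)\|.$$

Throughout, $R\ge R_0$ and $K_0\le K\le R$, with $R_0$ and $K_0\ge1$ sufficiently large. These thresholds, and the constants in $O(\cdot)$, $\lesssim$ and $\asymp$, may depend on the system, the master trajectory and $\sigma$. They do not depend on $R$, $K$, or the initial states of the coder and the slave. "Late" means after an instant that may depend on all the data.

## III. Coding procedure

We use the coder of [1] with constant range, that is, without zooming:

$$b[k]=\operatorname{sign}(y(kT)-c[k]),\qquad c[k+1]=c[k]+Mb[k]. \tag{3}$$

Here $\operatorname{sign}0=1$, the value $c[0]$ is arbitrary, and $\bar y(t)=c[k+1]$ for $kT\le t<(k+1)T$.

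Put $W=R/K$. The *repetition index* $I\ge1$ is the largest integer $\nu$ such that some string $ww\dots w$, made of $\nu$ copies of a word $w$ and at most $W$ bits long, occurs infinitely often in $b[0],b[1],\dots$. It depends only on $W$ and the received bits.

The recursion (3) can be solved. At late times $y$ changes by at most $(\sigma+L)T/2<M$ per step. Hence $|y(kT)-c[k]|$ decreases by a fixed amount per step until it is below $2M$. From then on it stays below $2M$, and $y(kT)-c[k+1]\in[-M,M)$. Also $c[k+1]-c[0]\equiv(k+1)M\pmod{2M}$. Put

$$\psi(u)=u-\lfloor u\rfloor-\tfrac12,\qquad F(s)=\frac{y(sT)-c[0]}{2M}+\frac s2 .$$

Then, for late $k$,

$$y(kT)-c[k+1]=2M\psi(F(k)),\qquad b[k]=2\big(\lfloor F(k)\rfloor-\lfloor F(k-1)\rfloor\big)-1. \tag{4}$$

At late times $0<F'<1$ and $|F''|\lesssim1/R$.

We take $K_0\ge1/\tau$, with $\tau$ from Lemma A of the Appendix. Every $s$-interval of length at most $W$ then splits into $O(1)$ pieces on which $F''$ is monotone and does not change sign.

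With a reduced fraction $p/q\in[0,1]$ we associate

$$G(s)=qF(s)-ps=\frac q{2M}\big(y(sT)-c[0]-\alpha sT\big),\qquad \alpha=\sigma\Big(\frac{2p}q-1\Big). \tag{5}$$

On an interval of length at most $W$, the function $G$ has $O(1)$ monotone pieces. An interval $J$ with $|J|\le W$ on which $\lfloor G\rfloor$ is constant is called a *strip* of *weight* $|J|/q$. On a strip, $y$ stays within $M/q$ of a line of slope $\alpha$. Let

$$H=1+\limsup |J|/q,$$

where the upper limit is over the strips of all fractions as $J$ moves to infinity. For given $W$, only finitely many fractions have strips of weight at least $1$.

**Lemma 1.** $I\asymp H$.

*Proof.* If $\lfloor G\rfloor=m$ on a late strip $J$, then $\lfloor F(k)\rfloor=\lfloor(m+pk)/q\rfloor$ for integers $k\in J$. By (4), a word of length $q$ is repeated there at least $|J|/q-3$ times. There are finitely many strings of length at most $W$, so any that occurs late enough occurs infinitely often. Thus $H\le I+4$.

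Conversely, let a word of length $q_0$ with $p_0$ positive bits be repeated $I$ times after a late position $k_0$, with $Iq_0\le W$. Write $p_0/q_0=p/q$ in lowest terms. By (4), the sequence $m(k)=q\lfloor F(k)\rfloor-pk$ has period $q_0$ on $[k_0,k_0+Iq_0]$. Moreover,

$$m(k)\le G(k)<m(k)+q.$$

The numbers $m(k)$ take all residues modulo $q$, so their maximum $m$ exceeds their minimum by at least $q-1$. Therefore $G\ge m$ on one residue class modulo $q_0$, and $G<m+1$ on some residue class.

Take a monotone piece of $G$ of length $\gtrsim Iq_0$ and remove a length $q_0$ from each end. Each remaining point lies between two points of each class within the piece, so $m\le G<m+1$ there. Since $q\le q_0$, this gives $I\lesssim H$. ∎

We shall also use Hermite's identity: for coprime $p,q$, integer $k$ and real $u$,

$$\sum_{j=k}^{k+q-1}\psi\Big(\frac{u+pj}q\Big)=\psi(u). \tag{6}$$

## IV. Evaluation of synchronization error

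### A. Reduction to a sawtooth sum

Let

$$D=1+\limsup\Big|\sum_{k\in J}\psi(F(k))\Big|,$$

the upper limit being over intervals $J$ of length at most $W$ that move to infinity.

**Lemma 2.** $E\asymp KT^2D$.

*Proof.* For $t\ge T/2$ put $e(t)=z(t)-x(t-T/2)$, $\varepsilon=Ce$, and $d(t)=y(t-T/2)-\bar y(t)$. The function $d$ is bounded, and $d=O(T)$ at late times.

By A1, $CB>0$. Let $\Pi=\mathrm{Id}-BC/(CB)$, $\xi=\Pi e$ and $\mu=KCB$. The delayed master trajectory solves (1), so

$$\dot\xi=\Pi A\xi+\frac{\Pi AB}{CB}\,\varepsilon,\qquad \dot\varepsilon=-\mu(\varepsilon+d)+h,\qquad |h|\lesssim\|e\|.$$

The restriction of $\Pi A$ to $\ker C$ describes the zero dynamics and is Hurwitz by A1.

Let $f$ solve $\dot f=\mu(d-f)$, $f(T/2)=0$. Then $\varepsilon+f$ satisfies $\frac{d}{dt}(\varepsilon+f)=-\mu(\varepsilon+f)+h$. On every interval $[T/2,t]$ we obtain

$$\sup\|e\|\lesssim\|e(T/2)\|+\sup|\varepsilon|,\qquad \sup|\varepsilon+f|\le|\varepsilon(T/2)|+\sup|h|/\mu .$$

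For $K_0$ large these inequalities show that $e$ is bounded. The same estimates for upper limits contain no initial terms. They give $E\asymp\limsup|\varepsilon|$ and $\limsup|\varepsilon+f|\le\frac12\limsup|\varepsilon|$. Hence $E\asymp\limsup|f|$.

Next put

$$S=\limsup_{t\to\infty}\ \sup_{0<\ell\le1/K}\Big|\int_t^{t+\ell}d\,\Big|.$$

Cut the convolution integral for $f$ into intervals of length $1/K$ and apply the second mean value theorem to each. This gives $\limsup|f|\le\mu S\sum_{j\ge0}e^{-jCB}\lesssim KS$. Integrating $d=f+\dot f/\mu$ gives the reverse bound. Thus $E\asymp KS$.

Since $\dot y$ is Lipschitz, the midpoint rule and (4) yield

$$\int_{kT}^{(k+1)T}d=2\sigma T^2\psi(F(k))+O(T^3). \tag{7}$$

Consequently $S=2\sigma T^2D+O(T^2)$. Finally, $\bar y$ jumps by $\pm M$ at every sampling instant. The integrals of $d$ over two consecutive late sampling intervals therefore differ by at least $(\sigma-L)T^2/2$. So $S\gtrsim T^2$, and $S\asymp T^2D$. ∎

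### B. Comparison with repetitions

Lemma B of the Appendix bounds $D$ from above by strip weights. For a lower bound one must exclude cancellation, because a signal running along the middle of a strip is coded without bias. We therefore look at the place where the signal enters or leaves the strip.

**Lemma 3.** $H\lesssim D$.

*Proof.* We may assume $H>2$. Fix a fraction with arbitrarily late strips $J$ of weight at least $H/2$.

If $\lfloor G\rfloor$ were eventually constant, (5) would give $\alpha=0$ and confine $y$ to an interval of length $2M$. For large $R$ this contradicts A3. Hence a late strip $J$ lies in a maximal interval on which $\lfloor G\rfloor=m$, with late finite ends $a<a'$. The function $g=G-m-\frac12$ satisfies $|g|\le\frac12$ on $[a,a']$, with equality at both ends.

Put $\ell=\min\{a'-a,\tau R\}\ge|J|$. We claim that $|g'|\lesssim1/\ell$ on at least one of $[a,a+\ell/2]$ and $[a'-\ell/2,a']$.

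If one of these intervals has no switching instant in its interior, apply Lemma A(ii) to it. If both have one and $a'-a\le\tau R$, apply Lemma A(iii) to $[a,a']$. In the remaining case there is a time interval of length $\tau$ on which $y$ is within $M$ of an affine function and meets a break point. If this happened for arbitrarily large $R$, compactness would produce a solution forbidden by A2. So this case does not occur for $R\ge R_0$, and the claim follows.

Thus $g$ has constant sign and $|g|\ge\frac14$ on a subinterval of $(a,a')$ of length $\eta|J|$, where $\eta\in(0,1]$ is a constant. For integers $j$ in this subinterval,

$$\psi(F(j))=\psi\Big(\frac{m+pj}q\Big)+\frac{G(j)-m}q .$$

By (6), the sum of $q$ consecutive terms equals the mean of the corresponding values $g(j)$. Adding these blocks gives $D\ge1+\frac14(\eta H/2-2)\gtrsim H$. ∎

For $3\le r\le\infty$ write

$$\Phi_r=\min\{KR^{-1-1/r},\,R^{-1}\}=KT^2\min\{R^{1-1/r},W\}.$$

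Lemmas 1–3 and Lemma B, together with $x(t-T/2)-x(t)=-\frac T2\dot x(t)+O(T^2)$, prove the main result.

**Theorem 1.** *Let A1–A3 hold, $R\ge R_0$ and $K_0\le K\le R$. For all initial states of the coder and the slave,*

$$\frac{KI}{R^2}\ \lesssim\ E\ \lesssim\ \frac{KI}{R^2}+\Phi_3,\qquad\quad Q=\frac{v_{\max}}{2R}+O(E). \tag{8}$$

### C. Dependence on the rate and the gain

Let $Y_j(x)$ be the $j$th derivative of $Cx$ along the vector field (1). The *order* of $x$ is the least $j\ge2$ with $Y_j(x)\ne0$, or $\infty$ if there is none. When $Cx$ is a break point, both adjacent branches of $\varphi$ are admitted and the larger order is taken.

A point is *resonant* if $Cx$ is not a break point, its order is at least $3$, and $Y_1(x)/\sigma$ is rational. The set $\Omega$ contains a resonant point in each of the following cases:

- $\Omega$ contains an equilibrium, which is resonant of order $\infty$.
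- The slopes $Y_1$ at the points of $\Omega$ with $Y_2=0$, away from break points, cover an interval. Then every $\sigma$ gives a resonance.
- There are no break points and $\sigma$ is a rational multiple of $L$, for example $\sigma=2L$. Indeed, $Y_2=0$ where $|Y_1|$ attains its maximum $L$ on the invariant set $\Omega$.

Finally, let $V(\rho)$ be the set of real $\alpha$ such that $|Y_1(x)-\alpha|+|Y_2(x)|+|Y_3(x)|\le\rho$ for some $x\in\Omega$ and some admitted branch.

**Theorem 2.** *Let the assumptions of Theorem 1 hold, and let $3\le r\le\infty$.*

*(a) If all points of $\Omega$ have order at most $r$, then $E\lesssim\Phi_r$.*

*(b) If $\Omega$ contains a resonant point of order $r$, then*

$$E\asymp KI/R^2\gtrsim\Phi_r .$$

*(c) Suppose that, for small $\rho$, the set $V(\rho)$ does not contain $0$ and has measure $O(\rho^\gamma)$ with $\gamma>\frac12$. Then $E\lesssim\Phi_3$ for almost every $\sigma>L$.*

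*Proof.* Always $H\lesssim W$, which settles (a) for $r=\infty$. By Lemma A, a strip $J$ contains a time interval of duration $\ell\asymp T|J|$, $\ell\le1$, with no switching instants. On it

$$|\dot y-\alpha|\lesssim\frac T{q\ell},\qquad |y^{(j)}|\lesssim\frac T{q\ell^j}\quad(j\ge2). \tag{9}$$

(a) Let $r<\infty$. By compactness, $\sum_{j=2}^r|y^{(j)}|\gtrsim1$ at late non-switching instants. Then (9) gives $\ell^r\lesssim T$, so $H\lesssim R^{1-1/r}$. Apply Lemma 1 and (8).

(b) Write the slope at the resonant point as $\alpha=\sigma(2p/q-1)$. The output $y_*$ of the solution starting there satisfies $y_*(t)-y_*(0)-\alpha t=O(t^r)$ for small $t$, and this difference vanishes for small $t$ if $r=\infty$. Its modulus is therefore at most $M/q$ for $0\le t\le\eta T^{1/r}$, with a small constant $\eta$.

The master returns arbitrarily close to this point. Hence $G$ oscillates by at most $2$ on arbitrarily late intervals of length $\min\{\eta R^{1-1/r},W\}$. Each has $O(1)$ monotone pieces of $G$, so it contains a strip of comparable length. As $q$ is fixed, $KT^2H\gtrsim\Phi_r\ge\Phi_3$. Lemma 1 and (8) finish the proof.

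(c) Restrict $\sigma$ to a bounded interval. The definition of $V$ shows that $V(\rho)$ is bounded away from $0$, uniformly for small $\rho$. So $\sigma(2p/q-1)\in V(\rho)$ forces $|2p/q-1|$ to be bounded below, and it holds for a set of $\sigma$ of measure $O(\rho^\gamma)$, uniformly in $p/q$.

The set of $\sigma$ for which $\alpha\in V(\eta q^{-4})$ for some fraction therefore has measure $O(\eta^\gamma\sum_qq^{1-4\gamma})$. This tends to $0$ with $\eta$. For almost every $\sigma$ there is thus an $\eta>0$ such that $\alpha\notin V(\eta q^{-4})$ for all fractions.

On late strips of weight at least $1$, (9) now gives $q^{-4}\lesssim T/(q\ell^3)$, that is, $\ell/q\lesssim T^{1/3}$. Hence $H\lesssim R^{2/3}$. ∎

If there are no break points, (a) applies with a finite $r$ exactly when $\Omega$ contains no equilibrium. Indeed, the solution through a point of $\Omega$ of infinite order has an affine, bounded, hence constant output. Its velocity is then a solution of the Hurwitz zero dynamics bounded on the whole line, so it vanishes. If all orders are finite, they are bounded by compactness.

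**Corollary.** *Let the assumptions of Theorem 2(a) hold with $r<\infty$.*

*(i) If $R\to\infty$ and $K_0\le K=o(R^{1/r})$, then $RQ\to v_{\max}/2$.*

*(ii) If $y(kT)$ in (3) is replaced, for $k\ge1$, by $y^+[k]=\frac32y(kT)-\frac12y((k-1)T)$, then $Q\lesssim\Phi_r$.*

*Proof.* Part (i) follows from (8) and Theorem 2(a).

For (ii), note that $y^+[k]=y(kT+T/2)+O(T^2)$. Let $F^+$ be the function $F$ of the advanced trajectory $x(t+T/2)$. The derivation of (4) gives $y^+[k]-c[k+1]=2M\psi(F^+(k)+\eta_k)$, where $|\eta_k|\le\eta=O(T)$. Since $\psi(u)-u$ is nonincreasing,

$$\psi(u+\eta)-2\eta\le\psi(u+\eta_k)\le\psi(u-\eta)+2\eta .$$

Adding $\pm\eta$ to $F^+$ amounts to changing $c[0]$. The bound $KT^2D\lesssim\Phi_r$ is uniform in $c[0]$, and its constants are unchanged by advancing the trajectory. As $W\eta=O(1)$, it also holds for the perturbed sums. The proof of Lemma 2 now applies to the advanced trajectory, whose delayed copy is $x(t)$. ∎

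*Remark 1.* Part (i) gives a plateau in $K$ of the kind seen in the simulations of [1]. Its height depends on neither $K$ nor $\sigma$. Part (ii) removes this term at the same rate and with the same receiver. There is no conflict with the lower bound in Remark 2 of [1], which is a supremum over all bounded disturbances.

*Remark 2.* Every exponent $1+1/r$, $r\ge3$, occurs. Take $\varphi=0$ and a minimal realization of $(\lambda+1)^{n-1}/a(\lambda)$, where $a$, of degree $n$, is the minimal polynomial with $a(d/dt)\sin^rt=0$. Then $y=\sin^rt$ is a master output, and

$$\ddot y=r\sin^{r-2}t\,(r-1-r\sin^2t).$$

The largest order is $r$, and it is attained with slope $0$. Hence $E\asymp\Phi_r$ for every $\sigma>L$.

*Remark 3.* The inequality $\sigma>L$ excludes slope overload. The tuning in [1] corresponds to $\sigma\approx0.84L_y$, where $L_y$ is an a priori bound on $|\dot y|$. It satisfies this inequality when $L_y\ge1.19L$.

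## V. Example. Synchronization of Chua systems

The master used in [1] is

$$\dot x_1=10(-x_1+\varphi(x_1)+x_2),\qquad \dot x_2=x_1-x_2+x_3,\qquad \dot x_3=-15.6x_2,$$

with $y=x_1$ and $\varphi(y)=0.33y+0.945(|y+1|-|y-1|)$. The polynomial in A1 is $10(\lambda^2+\lambda+15.6)$, so A1 holds.

On a branch of $\varphi$ with slope $\beta\in\{0.33,\,2.22\}$, the Jacobian $A_\beta$ has determinant $156(\beta-1)\ne0$, and the pair $(C,A_\beta)$ is observable. Since $Y_j=CA_\beta^{j-1}\dot x$, three consecutive $Y_j$ vanish only at an equilibrium. Thus only equilibria have outputs that are affine on an interval. Their outputs, $0$ and $\pm1.89/0.67$, differ from $\pm1$, which verifies A2. All other points have order at most $4$.

Consequently, for every Chua trajectory satisfying A3, exactly one of the following holds:

- $\Omega$ contains an equilibrium, and $E\asymp KI/R^2\asymp1/R$.
- $\Omega$ contains no equilibrium, $E\lesssim KR^{-5/4}$, and $RQ\to v_{\max}/2$ for each fixed $K\ge K_0$.

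In the second case, suppose that the inflection slopes cover an interval. Then $E\asymp KI/R^2$ for every $\sigma>L$. If the measure condition of Theorem 2(c) also holds, then for almost every $\sigma>L$

$$E\asymp\min\{KR^{-4/3},\,R^{-1}\}.$$

Heuristically, both conditions should hold for a chaotic attractor of dimension below $5/2$ in general position. We have not verified them for the attractor at these parameter values.

## VI. Conclusions

Under A1–A3 and for large gains $K\le R$, the error of the first-order binary scheme is a half-sample lag plus a residual. When the limit set contains a resonant point, the residual has the order $KI/R^2$, so the received bits determine it up to constant factors. When the orders of contact are finite and the gain is fixed, the lag alone accounts for the $1/R$ law, and one extrapolation step in the coder removes it.

Without resonance, (8) may leave a gap below the level $\Phi_3$. Closing it is a question of the same type as the Gauss circle problem. Zooming coders and small gains have not been treated.

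## Appendix

The first lemma combines Pólya's factorization [16] with a Noetherian argument of the kind used for Bernstein inequalities [17]. Below, $\|\cdot\|_\Delta$ is the supremum norm on $\Delta$.

**Lemma A.** *There is $\tau\in(0,1]$ such that the following holds for every time interval $\Delta\subset[0,\infty)$ of length $\ell\le\tau$ and every affine function $\lambda$.*

*(i) $\Delta$ contains $O(1)$ switching instants. It splits into $O(1)$ intervals, without interior switching instants, on which $\ddot y$ is monotone and does not change sign.*

*(ii) If the interior of $\Delta$ has no switching instant, then $\|(y-\lambda)^{(j)}\|_\Delta\lesssim\ell^{-j}\|y-\lambda\|_\Delta$ for each fixed $j\ge1$.*

*(iii) If $\Delta$ contains two switching instants, the same inequality holds for $j=1$.*

*Proof.* Consider one branch of $\varphi$, and a point in the closure of the trajectory at which it is admitted. The ring of analytic germs is Noetherian, so near this point some $Y_m$ is a combination of $Y_3,\dots,Y_{m-1}$ with analytic coefficients. Differentiation along the field gives the same for all later $Y_l$. By compactness there is a single $m\ge4$ such that, away from switching instants,

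$$|y^{(l)}|\lesssim\sum_{j=3}^{m-1}|y^{(j)}|\qquad\text{for each fixed }l\ge m .$$

In case (ii) put $a_j=\ell^j\|(y-\lambda)^{(j)}\|_\Delta$. Then $a_l\lesssim\ell\sum_{3\le j<m}a_j$ for $l\ge m$. The standard interpolation inequality gives $a_j\lesssim a_0+a_m$ for $j<m$. For small $\tau$ these imply (ii).

If $y'''$ has $m-3$ zeros inside such an interval, Rolle's theorem gives $a_3\le\dots\le a_m$. Then $a_m\lesssim\ell a_m$, so $y'''\equiv0$ for small $\tau$. To prove (i) it remains to count the switching instants.

Let $v_j=CA^{j-1}\dot x$ for $1\le j\le n$. Almost everywhere, $\frac d{dt}\varphi(y)$ is a bounded multiple of $v_1=\dot y$. By the Cayley–Hamilton theorem, $\dot v=Z(t)v$, where $Z$ is bounded and measurable, with ones on the first superdiagonal and zeros above it.

Normalize the fundamental matrix at the left end $t_0$ of $\Delta$. It equals $\mathrm{Id}+O(\ell)$, so it factors as $\Lambda U$ with $\Lambda$ lower triangular and $U$ upper unitriangular. Both factors are Lipschitz and equal $\mathrm{Id}+O(\ell)$. In the identity

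$$\dot UU^{-1}=\Lambda^{-1}Z\Lambda-\Lambda^{-1}\dot\Lambda$$

the left side is strictly upper triangular, while the right side vanishes above the first superdiagonal. Hence $w=Uv(t_0)$ satisfies

$$\dot w_j=\rho_jw_{j+1}\quad(j<n),\qquad \dot w_n=0,\qquad \dot y=\Lambda_{11}w_1, \tag{10}$$

with continuous $\rho_j=\Lambda_{j+1,j+1}/\Lambda_{jj}=1+O(\ell)$.

If $\dot y$ had $n$ zeros in $\Delta$, Rolle's theorem would give $w\equiv0$. Then $v$ would vanish for all time, contrary to A3. So $y$ takes each value at most $n$ times in $\Delta$, which proves (i).

For (iii) let $P(t)=\sum_jv_j(t_0)(t-t_0)^{j-1}/(j-1)!$. Integrating (10) and using the equivalence of norms on polynomials gives $\|\dot y-P\|_\Delta\lesssim\ell\|P\|_\Delta$. For small $\tau$ it follows that $\|\dot y-P\|_\Delta\lesssim\ell\|\dot y\|_\Delta$.

For small $\tau$ the two switching instants belong to the same break point, so $\dot y$ has a zero in $\Delta$. With $\alpha=\dot\lambda$ this gives $\|\dot y\|_\Delta\le2\|\dot y-\alpha\|_\Delta$. Markov's inequality for a primitive of $P-\alpha$ now yields

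$$\|\dot y-\alpha\|_\Delta\lesssim\ell^{-1}\|y-\lambda\|_\Delta+\|\dot y-P\|_\Delta\lesssim\ell^{-1}\|y-\lambda\|_\Delta+\ell\|\dot y-\alpha\|_\Delta .$$

The last term is absorbed when $\tau$ is small. ∎

**Lemma B.** $D\lesssim H+\min\{R^{2/3},W\}$.

*Proof.* The bound $D\lesssim W$ is trivial. By Lemma A(i), it suffices to bound the sum by $O(H+R^{2/3})$ on a late interval $J$, with $|J|\le W\le R$, on which $F''$ is monotone and does not change sign. Choose a constant $\Gamma$ with $|F''|\le\Gamma/R$, and put $N=\lfloor(R/\Gamma)^{1/3}\rfloor$.

*Step 1: dissection.* The Farey dissection of order $N$ divides $[0,1]$ into intervals, one for each reduced $p/q$ with $q\le N$. The points of such an interval are within $1/(qN)$ of $p/q$.

Start from the first integer $k\in J$. Take the fraction whose interval contains $F'(k)$, form the block $[k,k+q]$, and continue from $k+q$. Stop when a block would leave $J$. This leaves $O(N)$ terms uncovered.

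Since $F'$ is monotone, the blocks with a given fraction form one interval $J_{p/q}$. There are $O(N^2)$ such intervals. On $J_{p/q}$,

$$\Big|F'-\frac pq\Big|\le\frac1{qN}+\frac{q\Gamma}R\le\frac2{qN},\qquad |G'|\le\frac2N. \tag{11}$$

Let $G_-$ and $G_+$ be the extreme values of $G$ on a block, and let $\omega=G_+-G_-$. By (6) and the monotonicity of $\psi(u)-u$, both

$$\sum_{j=k}^{k+q-1}\psi(F(j))\qquad\text{and}\qquad\frac1q\int_k^{k+q}\psi(G)$$

lie in $[\psi(G_+)-\omega,\ \psi(G_-)+\omega]$. They therefore differ by at most $\omega+\lfloor G_+\rfloor-\lfloor G_-\rfloor$.

On $J_{p/q}$ the function $G$ has at most two monotone pieces, so these differences add up to at most $2\operatorname{Var}G+2\le4|J_{p/q}|/N+2$. Thus

$$\sum_{k\in J}\psi(F(k))=\sum_{p/q}X_{p/q}+O(R^{2/3}),\qquad X_{p/q}=\frac1q\int_{J_{p/q}}\psi(G). \tag{12}$$

The derivative $G'$ is monotone, and a primitive of $\psi$ has oscillation $1/8$. By the second mean value theorem, for every $\kappa>0$,

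$$q|X_{p/q}|\le\big|\{s\in J_{p/q}:|G'(s)|\le\kappa\}\big|+1/\kappa. \tag{13}$$

Let $\theta$ be the value of $F'$ at the end of $J$ where $|F''|$ is smallest. Then $|F'-\theta|\le R|F''|$ throughout $J$. Put $\delta=|\theta-p/q|$. Call $p/q$ *near* if $\delta\le4/(qN)$, and *far* otherwise.

*Step 2: near fractions.* The corresponding points $(q,p)$ lie in the parallelogram $0\le q\le N$, $|q\theta-p|\le4/N$, which has area $8$. Points with consecutive slopes form, with the origin, triangles of area at least $\frac12$ with disjoint interiors. So there are at most $17$ near fractions.

Take $\kappa=1/(5qH)$ in (13). The set appearing there is an interval. If it were longer than $4qH$, then $G$ would vary by less than $1$ on an interval of length $4qH$. By convexity or concavity, that interval would split into at most three strips, one of weight greater than $H$. This is impossible at late times. Hence $|X_{p/q}|\le9H$.

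*Step 3: far fractions.* By (11), $|F'-\theta|\ge\delta/2$ on $J_{p/q}$, so $|G''|\ge q\delta/(2R)$ there. Taking $\kappa=(q\delta/R)^{1/2}$ in (13) gives

$$|X_{p/q}|\lesssim R^{1/2}q^{-3/2}\delta^{-1/2}.$$

There are $O(u^2)$ fractions with $u\le q<2u$, and they are at least $1/(4u^2)$ apart. On each side of $\theta$, the closest far one has $\delta\ge2/(uN)$, and the $j$th one after it has $\delta\ge j/(4u^2)$. Their total contribution is

$$\lesssim R^{1/2}u^{-3/2}\big((uN)^{1/2}+u^2\big)=R^{1/2}\big(N^{1/2}u^{-1}+u^{1/2}\big).$$

Summing over $u=1,2,4,\dots\le N$ gives $O((RN)^{1/2})=O(R^{2/3})$. Together with (12) and Step 2, this proves the lemma. ∎
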